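\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xor}{\oplus}
\newcommand{\wcla}[2]{{}_{(#1)}\,#2}
\newcommand{\cost}{\mathit{Cost}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}

\title{Completing Max2XOR Resolution:\\ One Fresh Variable versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ans\'otegui and Levy left open the design of a complete proof system for Max2XOR. We ask how strong such a system has to be. We consider finite sets of rules, closed under substitution of literals, that contain the cancellation of complementary constraints and its inverse, and where the empty clause may have negative weight. If no rule introduces more than one fresh variable, then any such calculus that proves the optimum of a single large enough odd clique is complete and polynomially equivalent to Extended Frege. With two fresh variables this fails: we give a complete calculus that needs exponentially many steps on odd cliques. With three, we give a complete calculus that is automatable in quasi-polynomial time, and another that is quasi-polynomially equivalent to MaxSAT resolution with negative weights.
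\end{abstract}

\section{Introduction}

A Max2XOR problem is a weighted set of equations $x=k$ and $x\xor y=k$ over Boolean variables. Its cost is the least weight that an assignment can falsify. Ans\'otegui and Levy~\cite{AL22,AL24} reduce SAT to this problem, and in~\cite{AL22} they propose to bound the cost by rewriting. A rule replaces its premises by its conclusions, and the weight accumulated on the empty clause $\square$ is the bound. Up to signs and compensation clauses, their resolution rule and its compact version are
\[
\text{(R)}\quad
\begin{array}{c}
x\xor a=0\qquad x\xor b=0\\ \hline
a\xor b=0
\end{array}
\qquad\quad
\text{(S)}\quad
\begin{array}{c}
x\xor a=0\qquad x\xor b=0\\ \hline
\wcla{-1}{\square}\qquad a\xor b=1\\
\wcla{2}{x\xor y=0}\quad \wcla{2}{a\xor y=0}\quad \wcla{2}{b\xor y=0}
\end{array}
\]
where subscripts are weights and $y$ is fresh. (We have added to (S) the constant $-1$, which it needs in order to preserve the cost.) They argue that fresh variables cannot be avoided, and leave open how to obtain a complete system. Their model is MaxSAT resolution~\cite{LH05,BLM07}, whose variants and alternatives have been compared in~\cite{LR20,BL20,FMSV20,BBBL25}. Those systems let clauses grow. In Max2XOR, whatever a long clause would record has to be stored in fresh variables.

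In this paper, we study what completeness implies for the strength of such a system. For Frege systems, Reckhow's theorem says that the choice of rules does not matter~\cite{CR79}. For graph rewriting, the closest result we know is that of Pitassi and Urquhart~\cite{PU95}, who tie the Haj\'os calculus for non-colourability to Extended Frege (EF). One may expect EF here too, since a quadratic penalty can force a fresh variable to be the conjunction of two others~\cite{Ros75}. That strength has a price. No superpolynomial lower bound is known for EF, and finding its proofs in polynomial time would break RSA~\cite{KP98}. The question is whether every complete system has to pay this price.

The answer depends on the number of fresh variables in a rule. All our statements concern \emph{calculi}: finite sets of rules, closed under substitution of literals, in which two complementary constraints can be exchanged for $\square$ in both directions, and $\square$ may have negative weight.

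In Section~\ref{sec:EF}, we show that a calculus without fresh variables is incomplete, and that \emph{every} complete calculus with at most one fresh variable per rule is polynomially equivalent to EF. It is even enough that it proves the size of the maximum cut of one large enough odd clique. Completeness also implies equivalence with EF when rules have several fresh variables but determine their values.

In Section~\ref{sec:weak}, we show that two fresh variables allow a complete calculus to be much weaker. The idea is to introduce a value only as a sum of fresh variables, so that the proof does not know which of them carries it. We obtain the following complete calculi.
\begin{center}
\begin{tabular}{ll}
Relation imposed on the fresh variables & Property of the calculus\\ \hline
$y_1+y_2=a\wedge b$ & exponential lower bounds\\
$y_1+y_2+y_3=a\wedge b$ & automatable in quasi-polynomial time\\
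$y_1+y_2+y_3=(u_1+u_2+u_3)\vee a$, & quasi-polynomially equivalent to MaxSAT\\
\quad provided that $u_1+u_2+u_3\le 1$ & \quad resolution with negative weights
\end{tabular}
\end{center}
All three need $2^{\Omega(n)}$ steps on the $n$-clique, for odd $n$. The bounds are unconditional, and they do not restrict the total number of fresh variables, their nesting, or the weights. To prove them we choose the carriers at random. Dependence on the input then dies out, much as a signal does in a noisy circuit~\cite{ES99}.

\section{Preliminaries}

A \emph{literal} is a variable $x$, its negation $\neg x=1-x$, or one of the constants $0$ and $1$. A \emph{constraint} is an equation $a\xor b=k$ between literals. Constraints that are always true are dropped, and those that are always false are written $\square$. A \emph{problem} $P$ is a finite set of constraints with rational weights, all positive except possibly that of $\square$. We write $|P|$ for the number of constraints, counting $\square$.

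We also write $P$ for the function that maps an assignment to the weight it falsifies, so that $\cost(P)=\min P$. This function is a \emph{quadratic}, that is, a rational multilinear polynomial of degree at most two. By the uniqueness of Fourier expansions, every quadratic comes from exactly one problem without complementary constraints.

\begin{definition}
A \emph{rule} is a pair of problems $A(\vec x)\vdash A'(\vec x,\vec y)$ whose \emph{increment} $g=A'-A$ satisfies $\min_{\vec y}g(\vec x,\vec y)\le0$, for all $\vec x$. The variables $\vec x$ are \emph{old} and the variables $\vec y$ are \emph{fresh}. An \emph{instance} substitutes arbitrary literals for $\vec x$, and distinct variables that have not occurred so far for $\vec y$. Applying it with weight $w>0$ replaces $wA$ by $wA'$. An instance is \emph{exact} if $\min_{\vec y}g=0$ for all values of its old variables.

A \emph{calculus} is a finite set of rules that contains \emph{cancellation} and \emph{split}:
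\[
a\xor b=0,\ a\xor b=1\ \vdash\ \square
\qquad\qquad
\square\ \vdash\ a\xor b=0,\ a\xor b=1 .
\]
The premise $\square$ is always available, since its weight may become negative. A \emph{proof} of $P\ge m$ is a derivation from $P$ that ends with weight at least $m$ on $\square$. Its \emph{length} is the number of steps. The calculus is \emph{complete} if it proves $P\ge\cost(P)$, for every $P$.
\end{definition}

A rule that is not exact can be made cost-preserving by adding weighted clauses over $\vec x$ to its conclusions, as is done for (R) in~\cite{AL22}. We omit such clauses, because we never use them as premises.

\begin{remark}
A local form of split is already present in~\cite{AL22}. Apply (S) to $x\xor a=0$ and $x\xor b=0$, and then apply (R) once to each of the three pairs of constraints that contain $y$. We recover both premises, together with $a\xor b=0$, $a\xor b=1$ and $\wcla{-1}{\square}$.
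\end{remark}

We often name an instance by its increment, which is all that matters in a calculus.

\begin{lemma}\label{lem:linear}
A proof of $P\ge m$ with instances $g_1,\dots,g_S$ and weights $w_t>0$ gives an identity
\begin{equation}\label{eq:id}
P-m+\sum_{t=1}^S w_t\,g_t=R,
\end{equation}
where $R$ is a problem with $O(S+|P|)$ constraints and no negative weight. Conversely, any such identity, with instances that respect freshness, gives a proof of length $O(S+|P|)$.
\end{lemma}

\begin{proof}
Each step adds $w_tg_t$ to the function of the current problem, which proves the first statement. For the second, obtain the premises of each instance by splitting, and apply it. At the end, cancel all complementary pairs. The result has function $R+m$. By uniqueness, it is also the result of cancelling in $R\cup\{\wcla{m}{\square}\}$, so $\square$ has weight at least $m$.
\end{proof}

We call the variables of $P$ \emph{inputs}. In~(\ref{eq:id}) we can replace by $0$ any variable that is neither an input nor fresh, and we assume that this has been done.

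We will use two families of problems. For an integer $t$, let $\binom t2=t(t-1)/2$, which is nonnegative and vanishes exactly at $0$ and $1$. Let $s=x_1+\dots+x_n$.
\begin{enumerate}
\item For odd $n$, the \emph{clique} $K_n=\{x_i\xor x_j=1\}_{i<j}$ satisfies $K_n-\cost(K_n)=h_n$, where $h_n=((2s-n)^2-1)/4$. Any assignment to at most $(n+1)/2$ variables extends to an optimal one.
\item The problem $Q_n$ has function $\binom{s-1}2$ and cost $0$. Its optimal assignments are those with one or two ones.
\end{enumerate}

\section{Some Simple Simulations}

We construct proofs by linear programming duality.

\begin{definition}
A calculus is \emph{$k$-complete} if it proves $P\ge\cost(P)$ whenever $P$ has at most $k$ variables. Let $\Gamma$ be a sequence of instances that respects freshness over a problem $P$. A \emph{$k$-model} of $\Gamma$ is a linear functional $E$ on the quadratics in the variables of $P$ and $\Gamma$ such that $E[1]=1$, $E[g]\le0$ for all $g\in\Gamma$, and $E[h]\ge0$ for every nonnegative quadratic $h$ on at most $k$ variables. A quadratic $z$ is \emph{null} if it is nonnegative and $E[z]=0$.
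\end{definition}

An exact instance in $\Gamma$ with at most $k$ variables is null. Suppose that $z_1,\dots,z_r$ are null, that $h\ge0$ on their common zeros, and that these quadratics involve at most $k$ variables altogether. Then $E[h]\ge0$, because $h+W\sum z_i$ is nonnegative for large $W$. In particular, $E[h]=0$ if $h$ vanishes on those zeros. We refer to this argument as \emph{locality}.

\begin{lemma}\label{lem:dual}
Fix a $k$-complete calculus. If every $k$-model of $\Gamma$ satisfies $E[P]\ge m$, then $P\ge m$ has a proof of length polynomial in $|P|+|\Gamma|$, computable in polynomial time from $P$, $m$ and $\Gamma$.
\end{lemma}

\begin{proof}
The nonnegative quadratics on $k$ variables form a cone with finitely many rational generators. Hence the models are defined by polynomially many inequalities. There is at least one model, namely evaluation at an assignment that makes every $g\in\Gamma$ nonpositive. By Farkas' lemma,
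\[
P-m+\sum_{g\in\Gamma}w_g\,g=\mu_0+\sum_i\mu_i\,f_i,
\]
where the $f_i$ are instances of generators and all coefficients are nonnegative. We find them by linear programming. Each generator $f$ has a fixed proof of $f\ge0$. Add $\mu_i$ times its identity~(\ref{eq:id}), with renamed fresh variables, for every $i$, and apply Lemma~\ref{lem:linear}.
\end{proof}

\begin{definition}
A \emph{$q$-gate} is an exact instance with old variables $a,b$ and $q$ fresh variables, all of whose zeros satisfy $y_1+\dots+y_q=ab$. The \emph{outputs} $y_i$ are the fresh variables, possibly negated.

For $m\le\cost(P)$, let $J(P,m)$ be the least value of $\sum_i2^{|X_i|}$ over all representations $P-m=\sum_i\varphi_i$, where $\varphi_i$ is a nonnegative function of the set of inputs $X_i$.
\end{definition}

These representations are the certificates of the Sherali--Adams hierarchy~\cite{SA90}. The measure $J$ charges a function of $d$ variables for the $2^d$ terms of its expansion into XOR constraints. The next lemma builds the local distributions of that hierarchy out of gates. For $q=1$, it is a relative of the fact that median spaces embed in $L_1$ (see~\cite{CDH10}).

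\begin{lemma}\label{lem:tree}
A $(2q+2)$-complete calculus with a $q$-gate is complete. Moreover, any representation $P-m=\sum_i\varphi_i$ as above can be converted, in polynomial time, into a proof of length polynomial in $|P|+\sum_i2^{|X_i|}$.
\end{lemma}

\begin{proof}
The first statement follows from the second, taking the single function $\varphi_1=P-m$.

For every set $X$ contained in some $X_i$, we build a tree whose nodes are literals labelled with partial assignments. The root is the constant $1$, with the empty label. Given a node $p$, let $x$ be the first variable of $X$ not assigned by its label $\sigma_p$. Apply the gate to $(p,x)$ and to $(p,\neg x)$. The $2q$ outputs are the children of $p$, and their labels extend $\sigma_p$ by $x=1$ and $x=0$, respectively. Let $\Lambda(X)$ be the set of leaves. The sequence $\Gamma$ of all these gates has polynomial size. Let $E$ be a $(2q+2)$-model of it.

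If $p'$ ranges over the children of $p$, then $(p-\sum p')^2$ is null by locality. A second use of locality gives $E[pz]=\sum E[p'z]$, for every literal $z$. Each use involves at most $2q+2$ variables. Therefore
\begin{equation}\label{eq:leaves}
E[z]=\sum_{p\in\Lambda(X)}E[pz].
\end{equation}

If $\sigma_p$ falsifies an input literal $\ell$, then $p\,\ell$ is null. This follows from the gate where $\ell$ is assigned, and it passes from $p$ to a child $p'$ because $p'(1-p)$ is null. Hence $E[pp']=0$ for any two nodes with conflicting labels, even in different trees.

For a function $\varphi$ of $X$, put $\langle\varphi\rangle_X=\sum_{p\in\Lambda(X)}\varphi(\sigma_p)E[p]$. This is linear in $\varphi$, and nonnegative when $\varphi$ is. If $\varphi$ depends only on $Z\subseteq X$, the two previous paragraphs give
\[
\langle\varphi\rangle_X=\sum_{p,p'}\varphi(\sigma_p)E[pp']=\sum_{p,p'}\varphi(\sigma_{p'})E[pp']=\langle\varphi\rangle_Z,
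\]
where $p\in\Lambda(X)$ and $p'\in\Lambda(Z)$.

Let $x_Z$ be the product of the variables in $Z$. For $|Z|\le2$ we have $\langle x_Z\rangle_Z=E[x_Z]$. Indeed, for $Z=\{a,b\}$, let $p$ range over the outputs of the gate on $(1,a)$. Locality gives $\langle ab\rangle_Z=\sum_pE[pb]=E[ab]$, and the smaller cases are immediate.

Finally, expand each $\varphi_i$ into monomials, and let $c_Z$ be the coefficient of $x_Z$ in $P-m$. Since $c_Z=0$ for $|Z|>2$,
\[
0\le\sum_i\langle\varphi_i\rangle_{X_i}=\sum_Zc_Z\langle x_Z\rangle_Z=E[P]-m .
\]
Lemma~\ref{lem:dual} concludes the proof.
\end{proof}

\section{From Completeness to Extended Frege}\label{sec:EF}

Completeness speaks only about the weight of $\square$, and does not say what the fresh variables of a proof compute. We first show that a proof for a clique has to use an exact rule in an essential way. Then we extract a conjunction from that rule.

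\subsection{Finding a Conjunction}

An exact instance $g(\vec x,\vec y)$ is \emph{trivial} if some substitution of literals over $\vec x$ for $\vec y$ makes it identically zero.

\begin{lemma}\label{lem:nontrivial}
Suppose that the rules of a calculus have at most $r\ge2$ old variables, and that it proves $K_n\ge\cost(K_n)$ for some odd $n\ge2r+1$. Then it has an exact instance that is not trivial. In particular, some rule has a fresh variable.
\end{lemma}

\begin{proof}
Suppose that all exact instances are trivial, and take the identity $h_n+\sum w_tg_t=R$. We eliminate the instances in order. Assume that the fresh variables of $g_1,\dots,g_{t-1}$ have been replaced by input literals, making these increments identically zero. Then $g_t$ is an instance whose old variables are at most $r$ inputs.

This instance is exact. Otherwise, take values of its variables with $g_t<0$, extend the inputs to a zero of $h_n$, and choose the later fresh variables so that all later increments are nonpositive. This makes $R$ negative, which is impossible. Hence $g_t$ is trivial, and we can replace its fresh variables too.

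At the end, $h_n$ is a sum of nonnegative functions of at most two inputs each. They all vanish on the zeros of $h_n$, and any values of two inputs extend to such a zero. Hence $h_n$ is identically zero, a contradiction.
\end{proof}

\begin{lemma}\label{lem:one}
An exact nontrivial instance with one fresh variable has an instance that is a $1$-gate.
\end{lemma}

\begin{proof}
Use the signs $s_i=2x_i-1$ and $t=2y-1$, and a further sign $s_0$ that stands for the constant $+1$. We can write $g=F-t\,\ell$, where $\ell=\sum_{i\ge0}c_is_i$, and $F$ has only terms of degree $0$ and $2$ in the $s_i$. Exactness says that $F=|\ell|$ when $s_0=1$. Both sides are invariant under changing all signs, so $|\ell|$ has degree at most two on the whole cube. Moreover, $g=0$ if, and only if, $t\,\ell\ge0$.

Let $H=\frac12\sum|c_i|$, and let $\varepsilon_i\in\{-1,1\}$ satisfy $c_i=\varepsilon_i|c_i|$. If some $|c_i|\ge H$, then $t=\varepsilon_is_i$ makes $g$ identically zero. Hence $|c_i|<H$, for all $i$.

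We claim that $\ell$ has no zero. At a zero, the positive terms $c_is_i$ sum to $H$ and the negative ones to $-H$, so there are at least two of each sign. Let $\beta$ be the least absolute value of a nonzero term, and let $\alpha,\alpha'\ge\beta$ be the absolute values of two terms of the opposite sign. The third difference of $|\ell|/2$ in these three coordinates is
\[
(\alpha+\alpha'-\beta)-(\alpha+\alpha')-(\alpha-\beta)-(\alpha'-\beta)+\alpha+\alpha'+\beta=2\beta\neq0 .
\]
This is impossible for a function of degree two.

Now divide the indices $0,1,\dots$ into three groups: the longest prefix with $\sum|c_i|<H$, the next index, and the rest. The first two groups together weigh at least $H$, and by the claim they do not weigh exactly $H$. Hence each of the three groups weighs less than $H$. Replace each $s_i$ by $\varepsilon_i$ times a sign common to its group, where the sign of the first group is the constant $\varepsilon_0$. The sign of $\ell$ becomes the majority of the three group signs. Thus, on the zeros of $g$, the variable $y$ is the conjunction or the disjunction of two old variables. In the second case, negate all three.
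\end{proof}

A rule is \emph{unambiguous} if, for each $\vec x$, only one $\vec y$ minimizes its increment. A calculus \emph{defines conjunction} if it has an exact instance with old variables $a,b$ such that some fresh variable, or its negation, equals $ab$ on all zeros.

\begin{lemma}\label{lem:unamb}
If an unambiguous rule has an exact nontrivial instance, then the calculus defines conjunction.
\end{lemma}

\begin{proof}
The zeros of the instance $g$ form the graph of a map $\vec y(\vec x)$, some coordinate of which is not a literal. Suppose that the map is affine over $\mathbb F_2$. On this graph, each variable is a constant, a nonzero linear form in $\vec x$, or the negation of one. For uniform $\vec x$, distinct forms are uniform and pairwise independent. Replacing them by fully independent bits does not change the mean of the quadratic $g$, which is $0$. Since $g\ge0$, all the points obtained are zeros. One of the forms is not a single variable, so two of these zeros have the same $\vec x$, a contradiction.

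Hence the polynomial over $\mathbb F_2$ of some coordinate has a nonlinear monomial. Take a minimal one. Set the variables outside it to $0$, and all but two of its variables to $1$. What remains is $ab$ plus an affine function, which is a conjunction up to negations.
\end{proof}

\subsection{Simulating Extended Frege}

We regard EF as a proof system for statements $P\ge m$ in the usual way. Move the weight of $\square$ into $m$, and scale all numbers to integers, written in binary. We can assume $0<m\le\sum w_i<2^L$. A circuit computes the bit $f_i$ that says that constraint $i$ is false. It then adds $2^L-m$ and the numbers $w_if_i$, with ripple-carry adders of $L+1$ bits. The statement to prove is that the top bit $s_L$ of the sum is $1$.

\begin{lemma}\label{lem:EF}
EF polynomially simulates every calculus. A complete calculus that defines conjunction polynomially simulates EF.
\end{lemma}

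\begin{proof}
For the first statement, define the fresh variables of each step by a constant-size circuit that minimizes its increment. Name every product of two variables by an extension variable. Each inequality $g_t\le0$ has a proof of constant size, and so does the nonnegativity of each constraint of $R$. By~(\ref{eq:id}), $P\ge m$ is a nonnegative combination of these linear inequalities. EF verifies it as in its simulation of cutting planes~\cite{CCT87}.

For the second, an EF proof gives a resolution derivation of the unit clause $s_L$ from the definitions of a circuit of conjunctions and negations that extends the adder~\cite{CR79}. By a standard argument, we can assume that it has constant width. Name each clause $C$, and each of its initial segments, by a gate, and derive the unit clause $e_C$ instead of $C$. To infer $D$ from $C=A\vee x$ and $C'=A'\vee\neg x$, first derive $\neg\ell\vee e_D$ for each $\ell\in D$. Then derive $\neg e\vee e_D\vee x$ for the successive segments $e$ of $C$, and likewise for $C'$.

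Let $c$ be a constant that bounds the number of variables in a resolution step, in a full adder, and in the circuit for one $f_i$. Let $\Gamma$ compute all gates of the circuit, using the instance that defines conjunction. For each set $Z$ of between $3$ and $c$ circuit variables, let it also compute a literal $y_Z$ for their product. Take a $k$-model $E$ of $\Gamma$, for a large enough constant $k$. Extend $E$ to polynomials of degree $c$ in the circuit variables by $E[x_Z]=E[y_Z]$.

Let $\varphi$ be a function of at most $c$ circuit variables that is nonnegative whenever the gates among these variables are correct. Replacing its monomials $x_Z$ with $|Z|\ge3$ by $y_Z$ gives a quadratic that is nonnegative on the common zeros of boundedly many members of $\Gamma$. By locality, $E[\varphi]\ge0$.

Write $[C]$ for the indicator that the clause $C$ is false. Then $E[[C]]\le0$ for the defining clauses. A resolvent $D$ of $C$ and $C'$ satisfies $[D]\le[C]+[C']$, so by induction $E[1-s_L]\le0$. In the same way, $E[f_i]$ equals $E$ of the function of constraint $i$, and $E$ respects the linear equation of each full adder. Summing these equations,
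\[
E[P]-m+2^L\ \ge\ \sum_{j\le L}2^jE[s_j]\ \ge\ 2^L,
\]
where the first inequality discards the overflow carries. Lemma~\ref{lem:dual} gives the proof of $P\ge m$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a calculus whose rules have at most $r\ge2$ old variables and at most one fresh variable each. For any odd $n\ge2r+1$, the following are equivalent:
\begin{enumerate}
\item It proves $K_n\ge\cost(K_n)$.
\item It is complete.
\item It is polynomially equivalent to Extended Frege.
\end{enumerate}
The last two remain equivalent if we also allow unambiguous rules with any number of fresh variables. For a calculus that contains {\rm(S)}, all three are equivalent with $n=5$, whatever its other rules are.
\end{theorem}

\begin{proof}
The implications from 3 to 2 and from 2 to 1 are clear. Assume 1. The cut polytope on five points is defined by the triangle and pentagonal inequalities~\cite{DL97}. Taking one of the points as the constant, this says that every nonnegative quadratic on four variables is a nonnegative combination of instances $h_5(\ell_1,\dots,\ell_5)$, where the $\ell_i$ are literals. Each of these equals $h_n(\ell_1,\dots,\ell_5,0,1,\dots,0,1)$. Substituting in~(\ref{eq:id}) and adding, we see that the calculus is $4$-complete. It has a $1$-gate by Lemmas~\ref{lem:nontrivial} and~\ref{lem:one}. Hence it is complete by Lemma~\ref{lem:tree}, and equivalent to EF by Lemma~\ref{lem:EF}.

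If unambiguous rules are allowed, a complete calculus defines conjunction by Lemmas~\ref{lem:nontrivial}, \ref{lem:one} and~\ref{lem:unamb}, so Lemma~\ref{lem:EF} applies. Finally, (S) is exact and forces $y$ to be the majority of $x,a,b$. Setting $x=0$ gives a $1$-gate, and then the first paragraph only needs $K_5$.
\end{proof}

\begin{example}
Rules (R) and (S), with cancellation and split, do not pass the test. Consider ten points $\pm e_1,\dots,\pm e_5$, and join $e_i$ to $-e_j$ by an edge of length $1/3$ whenever $i\ne j$. The resulting metric satisfies $d(u,v)+d(u,-v)=1$. Any three points have a median, that is, a point that lies between each two of them. For three distinct points of the same sign it is a common neighbour, and otherwise it is one of the three.

Interpret literals as points, negation as change of sign, and the cost of $a\xor b=0$ as $d(a,b)$. No rule increases the total cost. For (R) this is the triangle inequality, and for (S) we place $y$ at a median. Since $x_i=e_i$ gives $K_5$ the cost $10/3$, the bound $K_5\ge4$ has no proof. By Theorem~\ref{thm:main}, adding the rule $K_5\vdash\wcla{4}{\square}$ completes the calculus, and every other finite completion has the same strength.
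\end{example}

\section{On Weak Complete Calculi for Max2XOR}\label{sec:weak}

Let $\B$ consist of cancellation, split, and a rule $f\vdash\emptyset$ for each generator $f$ of the cone of nonnegative quadratics on $17$ variables. It is a $17$-complete calculus without fresh variables, and it derives (R). Each calculus in this section adds to $\B$ one rule without premises, which we specify by its increment. We call its instances \emph{gates}. By Lemma~\ref{lem:linear}, a proof of length $S$ gives an identity
\begin{equation}\label{eq:weak}
P-m+\sum_{\text{gates}}w_t\,g_t=\sum_i\psi_i,
\end{equation}
with $O(S+|P|)$ nonnegative quadratics $\psi_i$, each on at most $17$ variables. Throughout, $n$ is the number of inputs, and we assume $n,S\ge2$.

\subsection{A Calculus with Two Fresh Variables}

\begin{definition}
The calculus $\W_q$ adds to $\B$ the rule with old variables $a,b$ and increment
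\[
\binom{a+b-2(y_1+\dots+y_q)}2 .
\]
\end{definition}

For $q=1$ this is Rosenberg's penalty~\cite{Ros75}. In general, it vanishes exactly when $y_1+\dots+y_q=ab$. Hence $\W_2$ and $\W_3$ are complete, by Lemma~\ref{lem:tree}.

Fix a sequence of gates of $\W_2$ over a problem $P$. An assignment is \emph{legal} if all gates vanish on it. A set $T$ of literals is \emph{excluded} if no legal extension of an optimal assignment makes all of $T$ true. Fix also an assignment $\alpha$ to the inputs that is not optimal. Let $d(\alpha)$ be the least size of a set of inputs on which no optimal assignment agrees with $\alpha$. We extend $\alpha$ at random: each gate independently chooses a uniform output, its \emph{carrier}, which receives the value $ab$, while the other output receives $0$.

\begin{lemma}\label{lem:excluded}
If $T$ is excluded, the random extension of $\alpha$ makes all of $T$ true with probability at most $2^{|T|-d(\alpha)}$.
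\end{lemma}

\begin{proof}
We use induction on the number of gates. If there are none, either $\alpha$ falsifies $T$, or it satisfies $T$ and then $|T|\ge d(\alpha)$.

Otherwise, let the last gate have old literals $a,b$ and outputs $y_1,y_2$. Let $T_0$ be $T$ without the literals of these outputs. We can assume that $T$ has positive probability, so it contains neither a complementary pair nor both $y_1$ and $y_2$. There are three cases, in which we apply the induction hypothesis without the last gate.

If $T$ contains some $y_i$, then $T_0\cup\{a,b\}$ is excluded, since a legal assignment that satisfies it can be extended with $y_i=1$. This set has at most $|T|+1$ elements, and $T$ has half its probability.

If $T$ contains both $\neg y_1$ and $\neg y_2$, then $T_0\cup\{\neg a\}$ and $T_0\cup\{\neg b\}$ are excluded. Each has at most $|T|-1$ elements, and the probability of $T$ is at most the sum of theirs.

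In the remaining case, $T$ contains at most one literal of the outputs, and it is negative. Then $T_0$ is excluded, because the value $ab$ can always be given to the other output. The probability of $T$ is at most that of $T_0$.
\end{proof}

\begin{theorem}\label{thm:two}
The calculus $\W_2$ is complete and has at most two fresh variables per rule. If it proves $P\ge\cost(P)$ in $S$ steps, then $S+|P|=\Omega(2^{d(\alpha)})$, for every assignment $\alpha$ that is not optimal. In particular, it needs $\Omega(2^{n/2})$ steps for $K_n$, with $n$ odd, and $\Omega(2^n)$ steps for $Q_n$. The same bounds hold for $\W_3$.
\end{theorem}

\begin{proof}
Write each $\psi_i$ in~(\ref{eq:weak}) as a positive combination of conjunctions of at most $17$ literals. There are $O(S+|P|)$ conjunctions in total. On legal assignments, their combination equals $P-\cost(P)$. Hence they are all excluded, and every legal extension of $\alpha$ satisfies one of them. By Lemma~\ref{lem:excluded}, there are at least $2^{d(\alpha)-17}$ of them.

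For $K_n$, we have $d(\alpha)>n/2$ for every $\alpha$. For $Q_n$, the all-zero assignment has $d(\alpha)=n$, since changing any one variable makes it optimal. Finally, substituting $0$ for the third output of every gate turns an identity for $\W_3$ into one for $\W_2$.
\end{proof}

EF proves the optimum of $K_n$ in polynomial size, by counting the ones~\cite{Buss87}. Thus the bound of one fresh variable in Theorem~\ref{thm:main} cannot be raised to two.

\subsection{A Complete Calculus with Quasi-Polynomial Proof Search}

With three outputs, one choice of carriers simplifies the proof for all inputs at once. The reason is that the following branching process is subcritical.

\begin{lemma}\label{lem:process}
Consider a finite random process with a nonnegative counter, initially $1$. At each step, the past determines a number $j\in\{0,1,2,3\}$. With conditional probability $j/3$, the step is a \emph{success}, and the counter grows by at most $2-j$. Otherwise, the counter drops by at least $j$. Then the probability of at least $N$ successes is at most $\frac43(\frac89)^N$.
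\end{lemma}

\begin{proof}
Let $A$ be the counter and $Z$ the number of successes so far. A step multiplies $(4/3)^A(9/8)^Z$ by a factor whose conditional mean is at most
\[
\left(\tfrac34\right)^j\left(\tfrac j3\cdot\tfrac{16}9\cdot\tfrac98+1-\tfrac j3\right)=\left(\tfrac34\right)^j\left(1+\tfrac j3\right)\le1 .
\]
Hence the final mean of $(9/8)^Z$ is at most $4/3$, and Markov's inequality applies.
\end{proof}

\begin{theorem}\label{thm:three}
Let $S$ be the least length of a proof of $P\ge m$ in $\W_3$. Then $S+|P|$ and $J(P,m)+|P|$ are polynomially related. A proof can be found in time $n^{O(\log S)}$ times a polynomial in the size of $(P,m)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:tree} bounds $S$ in terms of $J$. For the converse, give each gate an independent uniform carrier, and set its other two outputs to $0$. Every variable becomes a function of the inputs.

To find the inputs on which a fresh variable $v$ depends, start with the set $\{v\}$ and visit the gates from last to first. At a gate with $j$ outputs in the set, remove them. If one of them is the carrier, add the at most two old variables of the gate. The size of the set is a counter as in Lemma~\ref{lem:process}, and its final value is at most one plus the number of successes. There are at most $3S$ fresh variables. By a union bound, some choice of carriers makes each of them depend on $O(\log S)$ inputs.

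Substitute these functions in~(\ref{eq:weak}). The gates vanish, and $P-m$ becomes a sum of $O(S+|P|)$ nonnegative functions of $O(\log S)$ inputs each. This bounds $J$. To find a proof, try $d=2,3,\dots$, and search by linear programming for a representation with functions of $d$ inputs. We succeed for some $d=O(\log S)$, and then apply Lemma~\ref{lem:tree}.
\end{proof}

\subsection{A Counterpart of MaxSAT Resolution}

By \emph{weighted MaxSAT resolution} we mean the version with split and negative intermediate weights~\cite{LR20,BL20}, here with rational weights. It has the following linear description. Write each constraint of $P$ as one or two clauses, and work with formal linear combinations of clauses. A proof of $P\ge m$ transforms $P-m\square$ into a nonnegative combination, using multiples of the relations
\[
C=(C\vee x)+(C\vee\neg x),
\]
where $x$ does not occur in $C$. Its length is the number of relations used.

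To simulate this system, a sum of fresh variables has to absorb a new literal without getting longer.

\begin{definition}
The calculus $\M$ adds to $\B$ the rule with old variables $u_1,u_2,u_3,a$, fresh variables $y_1,y_2,y_3$, and increment
\[
g=\binom{2Y-U-a}2-\binom U2,\qquad\text{where } U=u_1+u_2+u_3 \text{ and } Y=y_1+y_2+y_3 .
\]
\end{definition}

The choice $Y=u_1\vee u_2\vee u_3\vee a$ always gives $g\le0$, so this is a rule. Indeed, the first term is then $0$ for $U+a\le2$, and it is $1$ and $3$ for $U+a=3$ and $4$. When $U\le1$, the first term vanishes exactly if $Y=U\vee a$.

\begin{lemma}\label{lem:up}
The calculus $\M$ polynomially simulates weighted MaxSAT resolution.
\end{lemma}

\begin{proof}
To a list $\rho$ of input literals we associate a triple with sum $Y_\rho$. The empty list has the triple $(0,0,0)$. The triple of $\rho a$ consists of the outputs of a gate applied to the triple of $\rho$ and to $a$. Let $\Gamma$ contain these gates for all prefixes of the lists used below, and let $E$ be a $17$-model of $\Gamma$.

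Suppose that $\binom{Y_\rho}2$ is null, as it is for the empty list. Since $E[g]\le0$, the quadratic $\binom{2Y_{\rho a}-Y_\rho-a}2$ is null, and then so is $\binom{Y_{\rho a}}2$, by locality. By induction, all these quadratics are null. On their zeros, $Y_\rho\in\{0,1\}$ and $Y_{\rho a}=Y_\rho\vee a$.

Write $\rho\sim\rho'$ if $(Y_\rho-Y_{\rho'})^2$ is null. By locality, this relation is transitive, and it implies $E[Y_\rho]=E[Y_{\rho'}]$ and $\rho a\sim\rho'a$. Locality also gives $\rho ab\sim\rho ba$. This last step is the largest, with five triples and two literals, or $17$ variables.

Fix an order of the variables, and give a clause with sorted list $\rho$ the value $1-E[Y_\rho]$. By locality, the values are nonnegative, and a clause with at most two literals gets $E$ of the indicator that it is false. Moreover,
\[
1-E[Y_\rho]=(1-E[Y_{\rho\,x}])+(1-E[Y_{\rho\,\neg x}]).
\]
At most $n$ exchanges of adjacent literals sort each list on the right, and they preserve its value. Hence the values respect every relation of the given proof, at a cost of $O(n^2)$ gates per relation. It follows that $E[P]\ge m$, and Lemma~\ref{lem:dual} applies.
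\end{proof}

A proof in $\M$ need not use the gates in this way. It may negate their outputs and feed them into other gates, to any depth. The next lemma shows that it gains little by doing so.

\begin{lemma}\label{lem:down}
Given at most $S$ gates of $\M$, we can replace the fresh variables by functions of the inputs so that all increments are nonpositive, and any $17$ variables are computed together by a decision tree with at most $D=\sum_{i\le c\log S}\binom ni$ leaves. Here $c$ is an absolute constant.
\end{lemma}

\begin{proof}
Give each gate an independent uniform carrier, which receives $u_1\vee u_2\vee u_3\vee a$, and set the other outputs to $0$. We describe a fresh variable $v$ by a family of clauses, whose members are literals and negations of younger clauses. Start with the single living clause $v$, and visit the gates from last to first. At a gate with carrier $y_t$, proceed as follows.
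\begin{enumerate}
\item Every living clause that contains some $\neg y_i$ with $i\ne t$ is true. Replace it by $1$, and declare it dead.
\item In the surviving clauses, delete each $y_i$ with $i\ne t$, and replace $y_t$ by the literals $u_1,u_2,u_3,a$.
\item If some survivor contains $\neg y_t$, create one new living clause $u_1\vee u_2\vee u_3\vee a$, and replace every occurrence of $\neg y_t$ by its negation.
\end{enumerate}
These operations preserve the value of the initial clause.

Before the carrier is revealed, let $j$ count the indices $i$ such that some living clause contains $\neg y_i$ and no other negated output of the gate. A clause is created exactly when $t$ is one of these indices, which has probability $j/3$. In that case at least $j-1$ clauses die, and otherwise at least $j$ die. Hence the number of living clauses is a counter as in Lemma~\ref{lem:process}. By a union bound, some choice of carriers describes every fresh variable with $O(\log S)$ clauses, whose literals are input literals or constants.

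Any $17$ variables are then described by at most $c\log S$ clauses. Evaluate these from youngest to oldest. In each one, query the unknown inputs until a true literal appears. A path makes at most $n$ queries, and at most $c\log S$ of them find a true literal. The positions of these queries determine the leaf.
\end{proof}

\begin{theorem}\label{thm:maxsat}
The calculus $\M$ is complete and polynomially simulates weighted MaxSAT resolution. Conversely, a proof of $P\ge m$ of length $S$ in $\M$ gives a weighted MaxSAT resolution proof of length $|P|\cdot S^{O(\log n)}$. The calculus proves the optimum of $Q_n$ in polynomially many steps, and needs $2^{\Omega(n)}$ steps for that of $K_n$, with $n$ odd.
\end{theorem}

\begin{proof}
The simulation is Lemma~\ref{lem:up}. It implies completeness, since splitting all clauses on all variables proves any valid bound.

For the converse, let $f$ be constant on each leaf of a decision tree $\Theta$. Let $[f]_\Theta$ be the sum, over the leaves, of the value of $f$ times the clause falsified exactly at that leaf. For two such trees with at most $D$ leaves, $[f]_\Theta$ and $[f]_{\Theta'}$ are related by at most $2D^2$ relations. Indeed, running either tree below every leaf of the other gives the same combination.

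Move the gates to the right-hand side of~(\ref{eq:weak}). This writes $P-m$ as a sum of $O(S+|P|)$ quadratics $\chi_i$ on at most $17$ variables each, all nonnegative after the substitution of Lemma~\ref{lem:down}. Fix one tree for each $\chi_i$, and one for each monomial that occurs. By changing trees, we transform each $[\chi_i]$ into the corresponding combination of its monomials. In the sum, these add up to the monomial expansion of $P-m$. The clauses of $P$ reach the same expansion with $O(|P|)$ further changes of tree. Thus $O((S+|P|)D^2)$ relations transform $P-m\square$ into the nonnegative combination $\sum_i[\chi_i]$. Finally, $D\le(n+1)^{c\log S}=S^{O(\log n)}$.

For $Q_n$, split all clauses along the tree that searches for the first true variable. If there is none, $Q_n$ equals $1$. If it is $x_i$, then $Q_n$ restricts to $\sum_{i<j<l}x_jx_l$, which is a nonnegative combination of clauses. Each of these identities between quadratics takes $O(n^2)$ relations, so Lemma~\ref{lem:up} gives a polynomial proof.

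For $K_n$, the combination $\sum_i[\chi_i]$ represents $h_n$ with $O((S+n^2)D)$ clauses. No optimal assignment falsifies any of them, so each has more than $n/2$ literals. Every other assignment falsifies one, and for $n\ge3$ these are at least a quarter of all assignments. Hence $(S+n^2)D=\Omega(2^{n/2})$. If $S\le2^{\varepsilon n}$, for a small enough constant $\varepsilon>0$, then $(S+n^2)D=O(2^{n/4})$. Therefore $S=2^{\Omega(n)}$.
\end{proof}

In particular, $Q_n$ separates $\W_2$ and $\W_3$ exponentially from $\M$, and $K_n$ separates $\M$ exponentially from the complete calculi of Theorem~\ref{thm:main}.

\section{Conclusions}

Among finite calculi with cancellation and split, the analogue of Reckhow's theorem holds with one fresh variable per rule and fails with two. In the first case, completeness forces the strength of Extended Frege, and the same happens to any complete calculus that contains the compact rule of~\cite{AL22}. A weaker complete calculus must have a rule that introduces several fresh variables and leaves their values ambiguous. Such rules suffice to recover weighted MaxSAT resolution up to a quasi-polynomial factor, or to obtain quasi-polynomial proof search. We have not tried to make the base $\B$ small, and we make no claim about practical performance.

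We do not know whether Theorem~\ref{thm:main} holds without split, or whether Theorem~\ref{thm:three} holds for $\W_2$. It is also open whether some complete calculus is equivalent to Frege, or to bounded-depth Frege.

\end{document}
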